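# Equivalence Classes of Causal Graphs under Conditionally Parametric Causal Models: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conditionally parametric causal model (CPCM), each variable given its parents follows a known family $F$ with freely varying parameters, and the sources have arbitrary laws. Existing results give sufficient conditions for the graph to be identifiable. We ask which sets of graphs can share one distribution when these conditions fail. For every exponential family on an interval with a continuously differentiable sufficient statistic, and for every non-binary one-parameter exponential family, exactly one of three things happens.

1. The graph is always identifiable.
2. The set of sources always determines the graph, but every nonempty set of DAGs is the restriction of some equivalence class to a subset of the variables.
3. Every nonempty set of DAGs occurs in this way even when there is a single known source.

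The last two cases are separated by a conjugacy property of $F$. The Poisson, exponential and Pareto families fall in the second case, and the Gaussian, Gamma and inverse Gaussian families in the third. The two-parameter Beta family falls in the second. In particular, Beta models with Beta sources are identifiable in every dimension, for arbitrary measurable parameter functions and with no exceptional set.

## 1 Introduction

When observational data do not single out a causal graph, the target of inference becomes the class of graphs that remain possible. For unrestricted structural causal models under faithfulness, this is a Markov equivalence class, summarized by a skeleton and its v-structures. One might expect that restricting the mechanisms leads to smaller classes with similarly simple descriptions.

We examine this expectation for the model of Bodik and Chavez-Demoulin (2025). Given a parametric family $F$ and a directed acyclic graph (DAG) $G$, the model $CPCM(F)$ consists of the laws that factorize over $G$ with

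$$X_j\mid \mathbf X_{pa_j}\sim F_{\theta_j(\mathbf X_{pa_j})}\qquad\text{whenever } pa_j\neq\emptyset. \tag{1}$$

The functions $\theta_j$ are measurable, and the sources have arbitrary laws on $\mathbb R$. For two variables and an exponential family, those authors show that the non-identifiable laws lie in a finite-dimensional set. The following examples show two different ways in which identifiability can fail.

**Example 1.** Let $P(X_1=x)\propto \exp(e^{-x})/x!$ and $X_2\mid X_1\sim\text{Poisson}(e^{-X_1})$. The joint mass function is proportional to $e^{-x_1x_2}/(x_1!\,x_2!)$, so both directions fit. The source here is not Poisson.

**Example 2.** Let $X_1\sim\text{Exp}(1)$, $X_2\mid X_1\sim\text{Exp}(X_1)$ and $X_3\mid X_2\sim\text{Gamma}(2,1+X_2)$, in the rate parametrization. The joint density
$$x_1x_3(1+x_2)^2e^{-(1+x_2)(x_1+x_3)}$$
is symmetric in $x_1$ and $x_3$. Both $1\to2\to3$ and $3\to2\to1$ fit, although every law involved, including that of the source, is Gamma.

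In this paper, we determine how far each kind of failure extends. For the Poisson family, the only ambiguity is which variables are the sources. Nevertheless, that ambiguity can leave open any prescribed set of graphs among the other variables. For the Gamma family, any set of graphs can be left open even when the sources are known.

### 1.1 Setup and notation

A *family* $F=\{F_\theta\}$ has at least two members and an injective Borel parametrization. Its members have strictly positive densities $f(\cdot\,;\theta)$ with respect to one $\sigma$-finite measure $\mu$ on $\mathcal X\subseteq\mathbb R$. It is an *exponential family* if

$$f(x;\theta)=h(x)\exp\{\theta\cdot T(x)-\psi(\theta)\},\qquad\theta\in\Theta\subseteq\mathbb R^q .$$

Here $1,T_1,\dots,T_q$ are linearly independent, and $\Theta$ is the whole natural parameter space, with nonempty interior $\Theta^\circ$. We write $\mathcal T=\operatorname{span}(1,T_1,\dots,T_q)$.

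An exponential family is *smooth* if $\mathcal X$ is an open interval, $\mu$ is Lebesgue measure and $T$ is continuously differentiable. It is *non-binary* if $T$ is not almost everywhere confined to two values.

Statements about densities and conditional laws hold almost surely. As in the original definition of a CPCM, graphs are causally minimal: no parent can be dropped from (1). Faithfulness is not assumed.

### 1.2 Related work

Equivalence classes have graphical descriptions for unrestricted models (Verma and Pearl, 1990), for linear models with arbitrary noise (Hoyer et al., 2008), and for partially linear additive Gaussian models (Rothenhäusler et al., 2018). Ni (2026) reviews the area.

Arnold and Strauss (1991) described the bivariate laws whose two conditionals lie in exponential families. Bodik and Chavez-Demoulin (2025) obtain the corresponding causal statement. They extend it to more variables under a pairwise condition modelled on Peters et al. (2014). Khemakhem et al. (2021) and Immer et al. (2023) treat location-scale models. These results exclude exceptional laws, but do not describe their multivariate equivalence classes.

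Identifiability without an exceptional set is known for Poisson and other quadratic-variance models whose sources belong to the family (Park and Raskutti, 2015, 2018), and under equal residual variances (Peters and Bühlmann, 2014; Gao et al., 2020). Mishra and Mitra (2026) study ordinal and exponential-family nodes with linear predictors. Song et al. (2026) allow arbitrary sources and exploit nonlinearity of a single canonical parameter. Our Proposition 4 is close to the overdispersion argument of Park and Raskutti. That argument is unavailable for the Beta family, whose variance is not determined by its mean.

Our constructions use two existing ideas. A two-block Gibbs chain is a directed model in either direction, as in the complementary priors of Hinton et al. (2006). A discrete variable can select among several networks, as in the multinets of Geiger and Heckerman (1996).

**Outline.** Section 2 gives the definitions. Section 3 characterizes when the sources determine the graph. Section 4 contains the universality results and the trichotomy. Appendix A collects tools, and Appendix B contains the proofs.

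## 2 Equivalence classes and conjugate experiments

### 2.1 Equivalence classes

**Definition 1.** The *equivalence class* $\mathcal E(P)$ is the set of DAGs with which $P$ is a $CPCM(F)$. The law $P$ is *identifiable* if $|\mathcal E(P)|=1$. A source is *free* if its law is not in $F$.

The family $F$ is *universal* if the following holds for every $n\ge2$ and every nonempty set $\mathcal D$ of DAGs on $\{1,\dots,n\}$. There is a law $P$ on finitely many variables, including $X_1,\dots,X_n$, such that

$$\{\text{subgraph of }G\text{ induced on }\{1,\dots,n\}\;:\;G\in\mathcal E(P)\}=\mathcal D. \tag{2}$$

It is *universal at a fixed source* if $P$ can always be chosen so that all members of $\mathcal E(P)$ have the same single source.

The additional variables are observed. The graphs in $\mathcal D$ need not share a skeleton or a number of edges. For example, $\mathcal D$ may consist of the empty graph and one complete graph.

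### 2.2 Conjugate experiments

A node that has parents and no children has its law in $F$ given all the other variables. The next definition describes how a node with children can have the same property.

**Definition 2.** An *experiment* is a random vector $(A,C)$, with $C=(C_1,\dots,C_k)$, such that

- the law of each $C_i$ given $(A,C_{<i})$ is in $F$;
- the law of $A$ given $C$ is in $F$;
- $A$ and $C$ are dependent.

An experiment with $k=1$ is a *reversible pair*. An experiment is *conjugate* if the law of $A$ is also in $F$. A conjugate experiment is *strict* if, for some $i$, the law of $C_i$ given $C_{<i}$ is outside $F$ with positive probability.

A reversible pair is precisely a non-identifiable bivariate CPCM. In a conjugate experiment, the prior, the sampling laws and the posterior all belong to the same family.

## 3 Identifiability results

### 3.1 When the sources determine the graph

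**Theorem 3.** *Let $F$ be any family.*

*(a) Every $CPCM(F)$ law is identifiable if and only if $F$ has no reversible pair.*

*(b) The following are equivalent.*

1. *$F$ has no conjugate experiment.*
2. *Whenever $G,G'\in\mathcal E(P)$ and every free source of $G'$ is a source of $G$, we have $G=G'$.*
3. *Whenever $G,G'\in\mathcal E(P)$ have the same sources, we have $G=G'$.*
4. *Every $CPCM(F)$ without free sources is identifiable.*

The proof is in Appendix B.1. Part (a) is essentially the pairwise lemma of Bodik and Chavez-Demoulin (2025). In statement 4, competing models are allowed to have free sources.

### 3.2 Which families have a conjugate experiment

**Proposition 4 (One parameter).** *A non-binary one-parameter exponential family has no conjugate experiment.*

With two parameters, conjugate experiments are common. In an exponential family, it suffices to give $A$ a law in $F$ and to find sampling laws in $F$ whose joint log-likelihood lies in $\mathcal T$ as a function of $a$. The following choices work.

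- **Gaussian:** $C\mid A\sim N(A,1)$.
- **Gamma:** $C\mid A\sim\text{Exp}(A)$.
- **Von Mises:** $C\mid A$ is centred at $A$, with a fixed positive concentration.
- **Inverse Gaussian:** $C_1=A\xi_1$ and $C_2=\xi_2/A$, where $\xi_1,\xi_2$ are independent with density proportional to $x^{-3/2}e^{-x-1/x}$. As a function of $a$, the likelihood is proportional to $\exp\{-a(c_2+1/c_1)-(c_1+1/c_2)/a\}$.

However, the number of parameters does not decide the matter.

**Theorem 5 (Beta case).** *The two-parameter Beta family has no conjugate experiment. Hence the sources determine the graph of every Beta CPCM, and every Beta CPCM with Beta sources is identifiable.*

**Idea of the proof.** The normalizing constants of $C_1,\dots,C_k$ would have to cancel modulo $\mathcal T$. We continue them to the Riemann surface of $(\log a,\log(1-a))$. Their zeros and poles have integer orders, which forces all the parameter functions into $\mathcal T$. Strict convexity then rules out cancellation.

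Both results are proved in Appendix B.2.

## 4 Universality results

We use one mild condition.

> **(S)** There are $\nu\in F$ and a set $H$ with $0<\nu(H)<1$ such that $F$ contains no law whose $\nu$-density equals one constant on $H$ and a different constant off $H$.

It holds whenever $\mu$ is Lebesgue measure on an interval and ratios of densities in $F$ are continuous. One takes $H$ to be a subinterval.

**Theorem 6.** *Let $F$ be any family.*

*(a) If $F$ has a reversible pair but no conjugate experiment, then $F$ is universal. Moreover, $|\mathcal D|+3n^2-2n+2$ variables suffice in (2), with exactly one member of $\mathcal E(P)$ for each member of $\mathcal D$.*

*(b) If $F$ has a strict conjugate experiment and satisfies (S), then $F$ is universal at a fixed source.*

**Idea of the proof.** There is one selector variable for each graph in $\mathcal D$. Copies of the experiment are joined into trees that can be generated starting from any selector. The edge $i\to j$ appears exactly when the generation reaches $j$ from one particular side of its tree. In (a), Theorem 3 excludes unintended graphs. In (b), further variables enforce any prescribed list of causal orders. See Appendix B.3.

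This leaves families whose conjugate experiments are all non-strict. The Bernoulli family is one. It is not universal, because binary variables can be placed in any order. The next result shows that no smooth exponential family is of this kind.

**Proposition 7.** *A smooth exponential family that has a conjugate experiment has a strict one.*

**Idea of the proof.** If no conjugate experiment is strict, then $\psi$ is an exponential polynomial along some subspace. This forces $F$ to contain a copy of the two-parameter Gaussian family, in which a strict experiment can be written down. See Appendix B.4.

**Consequence 8 (Trichotomy).** *Let $F$ be a smooth exponential family or a non-binary one-parameter exponential family. Exactly one row of the following table applies.*

| Type | Criterion | Equivalence classes | Examples |
|---|---|---|---|
| I | No reversible pair | Always a single graph | $f(x;\theta)\propto e^{\theta x-\lvert x\rvert}$ |
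| II | A reversible pair, but no conjugate experiment | Universal, but the sources determine the graph | Poisson, exponential, Pareto, Gaussian with known variance, Beta |
| III | A conjugate experiment | Universal at a fixed source | Gaussian, Gamma, inverse Gaussian, von Mises |

*The generalized Pareto family on $(0,\infty)$ with nonnegative shape is also universal at a fixed source.*

Bodik and Chavez-Demoulin (2025) also let each node choose its family from a collection. They propose starting with $\mathscr S_1$ (Gaussian with fixed variance, Poisson, Pareto, exponential) and adding $\mathscr S_2$ (Gaussian, negative binomial, generalized Pareto, Gamma) if necessary. This step moves the model from Type II to Type III.

**Consequence 9.** *Take the variance in $\mathscr S_1$ to be known. Then $CPCM(\mathscr S_1)$ is universal, and its sources determine its graph. In contrast, $CPCM(\mathscr S_1\cup\mathscr S_2)$ is universal at a fixed source.*

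Both consequences are verified in Appendix B.5.

## 5 Conclusion and future research

For the families in Consequence 8, a single bivariate exception already implies universality. Pairwise identifiability therefore cannot be dropped in exchange for a weaker conclusion, such as identifiability of the skeleton or of the v-structures. Whether knowledge of the sources restores identifiability is decided exactly by conjugacy.

The universality results concern the worst case. The laws that realize (2) are specially constructed and use auxiliary variables, and we have not minimized their number. The positive results hold for every law in the model.

The trichotomy does not cover discrete families with several parameters. For example, the two-parameter negative binomial family has a conjugate experiment, namely a negative multinomial pair. Its sources therefore do not determine the graph, but we do not know whether it is universal at a fixed source.

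## Appendix A. Tools

### A.1 Causal orders

A CPCM law has the same null sets as the product of its marginals. Under a product measure, a function that depends only on the coordinates in $S$, and also only on those in $S'$, depends only on those in $S\cap S'$.

Given an order $\sigma$ of the nodes, there is therefore a smallest set of predecessors on which the conditional law of each node depends. These sets define a DAG $G(\sigma)$.

Call $\sigma$ *valid* if every node either is independent of its predecessors or has its conditional law given them in $F$. By the Markov property and minimality,

$$\mathcal E(P)=\{G(\sigma):\sigma\text{ valid}\}.$$

Moreover, every topological order $\sigma$ of a graph $G\in\mathcal E(P)$ is valid and has $G(\sigma)=G$.

### A.2 Mixtures of contexts

Fix distinct $\nu,\nu'\in F$ and a set $H$ with $0<\nu(H)<1$. When (S) is assumed, choose $\nu$ and $H$ as in (S).

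A *context* is a law with a positive density on $\mathcal X^V$, where $V$ is finite. A node is *idle* in a context if it has law $\nu$ and is independent of all other nodes. Nodes not mentioned in the description of a context are idle. An *$F$-order* of a context is an order in which every node, including the first, has its law given its predecessors in $F$.

Given finitely many contexts, label them by real numbers that are not atoms of $\mu$. Let $Z$ be uniform on the labels, and draw $\mathbf X_V$ from context $Z$. We call the law $P$ of $(Z,\mathbf X_V)$ their *mixture*. It has three properties.

- **(M1)** Every conditional law of $Z$ is carried by a $\mu$-null set, and so is outside $F$. Thus $Z$ is a source of every member of $\mathcal E(P)$. Only orders $(Z,\sigma)$ beginning with $Z$ need to be considered.
- **(M2)** An edge between nodes of $V$ belongs to $G(Z,\sigma)$ exactly when it belongs to $G(\sigma)$ for at least one context. Indeed, conditioning on $Z$ gives the conditional laws of the individual contexts.
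- **(M3)** A node whose law differs between two contexts depends on $Z$, and so is never a source. If this holds for every node of $V$, then $(Z,\sigma)$ is valid exactly when $\sigma$ is an $F$-order of every context.

### A.3 Tree laws

Fix an experiment. Let $\pi_A$ and $\pi_C$ be its marginal densities, $Q(c\mid a)$ its likelihood and $R(a\mid c)$ its posterior. All are positive. Put
$$r(a,c)=Q(c\mid a)/\pi_C(c)=R(a\mid c)/\pi_A(a).$$

Consider a finite bipartite tree whose vertices are *ports*, which are single variables, and *blocks*, which are ordered $k$-tuples of variables. Its *tree law* has density

$$\prod_{\text{ports }a}\pi_A(a)\prod_{\text{blocks }c}\pi_C(c)\prod_{\text{edges }\{a,c\}}r(a,c).$$

Any port can serve as the root. The root has law $\pi_A$, each block is drawn from $Q$ given its parent, and each other port is drawn from $R$ given its parent. After the root, every variable is thus drawn from a member of $F$. All ports have law $\pi_A$, and all blocks have law $\pi_C$.

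A *star* is a tree with one block. Any two ports of a star are dependent. Indeed, $R$ is not constant, so $\mathbb E[R(E\mid C)^2]>\pi_A(E)^2$ for some set $E$.

### A.4 Classical facts

An *exponential polynomial* is a finite sum $\sum_\zeta p_\zeta(v)e^{\zeta\cdot v}$ with nonzero polynomials $p_\zeta$. The vectors $\zeta$ are its *frequencies*. We use the following standard results. For (F1) and (F3), see Barndorff-Nielsen (1978) and Lukacs (1970).

- **(F1)** The function $\psi$ is analytic and strictly convex on $\Theta^\circ$. The Laplace transform of a positive measure on $\mathbb R$ is singular at each finite endpoint of its interval of convergence.
- **(F2)** A finite-dimensional space of analytic germs that is closed under differentiation consists of exponential polynomials. Its complexification contains $e^{\zeta\cdot v}$ for every frequency $\zeta$ that occurs.
- **(F3)** (Marcinkiewicz) A law whose cumulant generating function is a polynomial is Gaussian or degenerate.
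- **(F4)** (Hadamard) Suppose an entire function has finitely many zeros and is a quotient of entire functions of order at most one. Then it is a polynomial times the exponential of an affine function.
- **(F5)** (Steinhaus) An additive subgroup of $\mathbb R^2$ that contains a set of positive measure equals $\mathbb R^2$.

## Appendix B. Proofs

### B.1 Proof of Theorem 3

First, *every experiment yields a reversible pair*. Let $i$ be the largest index such that $C_i$ is not conditionally independent of $A$ given $C_{<i}$. The law of $A$ given $C_{\le i}$ equals its law given $C$, and so lies in $F$. Conditioning on a suitable value of $C_{<i}$ makes $(A,C_i)$ a reversible pair.

Let $G,G'\in\mathcal E(P)$. Assume one of the following:

- $F$ has no reversible pair;
- $F$ has no conjugate experiment, and every free source of $G'$ is a source of $G$.

We prove $G=G'$ by induction on the number of nodes. If $G$ has no edges, then $P$ is a product law, and $G'$ has no edges by minimality. Otherwise, let $v$ be a sink of $G$ that is not a source. The law of $X_v$ given all other variables lies in $F$.

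Suppose that $v$ has a child in $G'$. Let $C$ list its descendants in a topological order of $G'$, and let $N$ be the set of its other non-descendants. By minimality, $X_v$ is not conditionally independent of $C$ given $\mathbf X_N$. Thus $(X_v,C)$, conditioned on a suitable value of $\mathbf X_N$, is an experiment. This contradicts the first assumption. Under the second, $v$ is not a free source of $G'$, so the law of $X_v$ given $\mathbf X_N$ is in $F$. The experiment is then conjugate, which is again a contradiction.

Hence $v$ is a sink of both graphs. In both, its parents form the smallest set on which its full conditional law depends. Deleting $v$ preserves the assumptions and completes the induction.

This proves (a), whose converse is immediate, and the implication $1\Rightarrow2$ in (b). Statement 2 implies both 3 and 4.

Finally, suppose that a conjugate experiment exists. Take a star with block $C$ and ports $A,A'$. Both $(A,C,A')$ and $(A',C,A)$ are $F$-orders. They give different graphs, since $A$ has a child in the first and none in the second. Thus 4 fails. Now mix this context with the two contexts in which all nodes are i.i.d. with law $\nu$, or with law $\nu'$. By (M2) and (M3), we obtain two different graphs whose only source is $Z$. Thus 3 fails. ∎

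### B.2 Proofs of Proposition 4 and Theorem 5

**Proof of Proposition 4.** In a conjugate experiment, the posterior is $F_{\theta(C)}$ with $\theta(C)$ non-degenerate. Its average is the prior, which lies in $F$. Hence

$$\lambda\mapsto\log\mathbb E\exp\{\theta(C)\lambda-\psi(\theta(C))\}$$

agrees with an affine function at $\lambda=T(x)$ for almost every $x$, and therefore at three distinct points. By Hölder's inequality it is strictly convex on the interval where it is finite, a contradiction. ∎

For the Beta family, $T(x)=(\log x,\log(1-x))$ and $e^{\psi(\alpha,\beta)}=\Gamma(\alpha)\Gamma(\beta)/\Gamma(\alpha+\beta)$. Let $\mathcal M$ be the multiplicative group of meromorphic functions on $\mathbb C^2$ generated by

- the functions $e^{\ell}$, with $\ell$ real affine;
- the functions $\Gamma\circ\ell$, with $\ell$ real affine and $\ell\circ T>0$ almost everywhere.

Put $\Lambda=\{\log g\circ T:g\in\mathcal M\}$. This is an additive group of functions on $(0,1)$ that contains $\mathcal T$.

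**Lemma 10.**

*(i) If $g\in\mathcal M$ and $\log g\circ T\in\mathcal T$, then $g$ is the exponential of an affine function on $\mathbb C^2$.*

*(ii) If $\varphi\in\Lambda$ and $\sqrt2\,\varphi\in\Lambda$, then $\varphi\in\mathcal T$.*

**Proof.** Let $\Omega=\{(u,v)\in\mathbb C^2:e^u+e^v=1\}$. The map $(u,v)\mapsto e^u$ is a covering of $\mathbb C\setminus\{0,1\}$. Loops around $0$ and $1$ change $u$ and $v$ separately by $2\pi i$. Thus $\Omega$ is a connected Riemann surface. It contains $T((0,1))$ and lies in no line.

We claim that

$$g\in\mathcal M\text{ and }g|_\Omega\text{ has no zeros or poles}\quad\Longrightarrow\quad g=u^mv^ne^{\ell}, \tag{3}$$

for some $m,n\in\mathbb Z$ and some affine $\ell$.

Call a complex line *real* if it has an equation with real coefficients. The divisor of $g$ is supported on a locally finite union of real lines. Parametrize such a line as $(u_0+pz,\,v_0+p'z)$ with real coefficients. It meets $\Omega$ at the zeros of
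$$e^{u_0+pz}+e^{v_0+p'z}-1 .$$
Unless the line is $\{u=0\}$ or $\{v=0\}$, this function has at least two distinct frequencies. By (F4) it then has infinitely many zeros, and by strict convexity at most two are real. So the line meets $\Omega$ at a non-real point.

No other real line passes through that point, because it would also contain the conjugate point. If the line had nonzero multiplicity in the divisor of $g$, then $g|_\Omega$ would have a zero or a pole there.

It follows that $g=u^mv^ne^{\ell}$ with $\ell$ entire. Since $1/\Gamma$ is entire of order one, (F4) shows that $\ell$ is affine on all but countably many complex lines. Hence $\ell$ is affine, which proves (3).

Next, $\log|\log x|$ and $\log|\log(1-x)|$ are linearly independent modulo $\mathcal T$. As $x\to0$, the second function and all members of $\mathcal T$ have the form $c\log x+O(1)$, whereas the first does not. The argument as $x\to1$ is symmetric.

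In (i), the identity theorem shows that $g$ agrees on $\Omega$ with the exponential of an affine function. So (3) applies, and the linear independence gives $m=n=0$.

In (ii), write $\varphi=\log g_1\circ T$ and $\sqrt2\varphi=\log g_2\circ T$. Then $dg_2/g_2=\sqrt2\,dg_1/g_1$ on $\Omega$. Both logarithmic differentials have integer residues, so all residues vanish. Thus (3) applies to both functions, and their exponents satisfy $(m_2,n_2)=\sqrt2\,(m_1,n_1)$. All four integers are therefore zero, and $\varphi\in\mathcal T$. ∎

**Proof of Theorem 5.** Suppose that $(A,C)$ is conjugate. Let $\theta_i(a,c_{<i})$ be the parameter of $C_i$, and put

$$L_i(a)=\sum_{j\le i}\log f\big(c_j;\theta_j(a,c_{<j})\big).$$

By Bayes' formula, $L_k\in\mathcal T$ for almost every $c$. We show by downward induction that, almost surely, $L_i\in\Lambda$ and both coordinates of $\theta_i(\cdot,c_{<i})$ lie in $\mathcal T$.

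Assume that $L_i\in\Lambda$ for almost every $c_{\le i}$, and fix a typical $c_{<i}$. The set

$$\{w\in\mathbb R^2:w\cdot\theta_i(\cdot,c_{<i})\in\Lambda\}$$

is an additive group. Subtracting the functions $L_i$ at two typical values $x,x'$ of $c_i$ shows that it contains $T(x)-T(x')$. It therefore contains $T(x)+T(x')-2T(x_0)$ for a fixed typical $x_0$ and almost all $(x,x')$. This map is a local diffeomorphism where $x\ne x'$, so the group is $\mathbb R^2$ by (F5).

By Lemma 10(ii), the coordinates of $\theta_i$ lie in $\mathcal T$. Then $\psi\circ\theta_i\in\Lambda$, and

$$L_{i-1}=L_i-\log h(c_i)-\theta_i\cdot T(c_i)+\psi\circ\theta_i\in\Lambda .$$

This completes the induction.

For typical $c$, write $\theta_i=\ell_i\circ T$ with affine maps $\ell_i:\mathbb R^2\to\mathbb R^2$. Since $L_k\in\mathcal T$, we have $\sum_i\psi\circ\ell_i\circ T\in\mathcal T$. On the interior of the convex hull of $T((0,1))$, each $\ell_i$ takes values in $(0,\infty)^2$. By Lemma 10(i), $\sum_i\psi\circ\ell_i$ is affine on this nonempty open set. Strict convexity of $\psi$ forces every $\ell_i$ to be constant. Thus $A$ and $C$ are independent, a contradiction. The remaining assertions follow from Theorem 3. ∎

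### B.3 Proof of Theorem 6

We use the tree laws of a reversible pair in (a), and those of a strict conjugate experiment in (b).

**Step 1: realizing each graph.** Let $B$ consist of the following variables:

- *targets* $y_1,\dots,y_n$, which play the role of $X_1,\dots,X_n$;
- a *selector* $s_D$ for each $D\in\mathcal D$;
- a block $C^*$;
- three blocks $C_e^0,C_e^1,C_e^2$ for each ordered pair $e=(i,j)$ with $i\ne j$.

Context $*$ is the star with block $C^*$ whose ports are the selectors.

In context $e=(i,j)$, draw $y_i\sim\nu$ and put $\iota=\mathbf 1\{y_i\in H\}$. Given $y_i$, the entries of $C_e^{1-\iota}$ are i.i.d. with law $\nu$. Independently of them, use the tree law of

$$\{s_D:e\in D\}\;-\;C_e^{\iota}\;-\;y_j\;-\;C_e^2\;-\;\{s_D:e\notin D\}.$$

Here $e\in D$ means that $i\to j$ is an edge of $D$. Each selector in a displayed set is a port attached to the neighbouring block.

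For $D\in\mathcal D$, choose an order $\sigma_D$ of $B$ as follows, keeping each block in its internal order.

- The selector $s_D$ comes first, then $C^*$. The other selectors come last.
- The targets follow a topological order of $D$.
- If $e=(i,j)\in D$, then $C_e^0,C_e^1$ lie between $y_i$ and $y_j$, and $C_e^2$ follows all targets.
- If $e\notin D$, then $C_e^2$ precedes all targets, and $C_e^0,C_e^1$ follow all targets.

Rooting each tree at $s_D$ gives a factorization of its context that is compatible with $\sigma_D$. In every context, $s_D$ has law $\pi_A$ and every later node has its conditional law in $F$.

In context $*$, all targets are idle. In context $e=(i,j)$, every target other than $y_j$ has conditional law $\nu$. The conditional law of $y_j$ is

$$R(\cdot\mid C_e^{\iota})\ \text{ if } e\in D,\qquad R(\cdot\mid C_e^{2})\ \text{ if } e\notin D .$$

The first depends on $y_i$, because $R$ is not constant and the context has a positive density. The second depends on no target. Consequently,

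$$\text{under }\sigma_D\text{, these contexts together create exactly the edges of }D\text{ among the targets.} \tag{4}$$

**Step 2: proof of (a).** Let $P$ be the mixture of these contexts. Blocks are single variables, which gives the stated number of variables. The selector $s_D$ is independent of $Z$, so $(Z,\sigma_D)$ is valid. By (M2) and (4), the graph $G_D=G(Z,\sigma_D)$ induces $D$ on the targets.

Neither $\pi_A$ nor $\pi_C$ lies in $F$. Otherwise $(A,C)$ or $(C,A)$ would be conjugate.

Each node of $B$ other than a selector is idle in some context. In another context, its law is $\pi_A$, $\pi_C$, or a proper mixture of $\pi_C$ and $\nu$. All of these differ from $\nu$. By (M3), such a node is never a source.

Let $G=G(Z,\sigma)\in\mathcal E(P)$. Consider the first node in $\sigma$ that belongs to the star of context $*$. In that context, its conditional law is $\pi_A$ or $\pi_C$. It must therefore be a source, and hence is a selector $s_D$.

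Any two selectors are dependent given $Z$, so no second selector is a source. Thus the source set of $G$ is $\{Z,s_D\}$. Both nodes are sources of $G_D$, and Theorem 3(b) gives $G=G_D$. This proves (a).

**Step 3: prescribing the orders.** For (b) we need the following lemma.

**Lemma 11.** *Suppose that $F$ has a strict conjugate experiment and satisfies (S). Let $\Sigma$ be a nonempty set of orders of a finite set $B$. There are finitely many contexts on a set $V\supseteq B$ such that*

1. *the restrictions to $B$ of their common $F$-orders are exactly the members of $\Sigma$;*
2. *in each context, at most one node of $B$ is not idle.*

**Proof.** *Precedence.* For two nodes $x,x'$, consider the context in which $x\sim\nu$, and $x'$ has law $\nu'$ if $x\in H$ and law $\nu$ otherwise. The conditional $\nu$-density of $x$ given $x'$ is constant on $H$ and constant off $H$. The two constants differ with positive probability. By (S), the $F$-orders of this context are exactly those with $x$ before $x'$.

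*Gates.* Let $L$ be a nonempty set of nodes. A *gate* on $L$ has new nodes
$$C_1,\dots,C_k,\ U,\ C'_1,\dots,C'_k,$$
forced into this order by precedence contexts. It has two further contexts.

- The first is the star with block $C$ and ports $L$.
- In the second, $U\sim\nu$. If $U\in H$, then $C'$ and $L$ form a star. Otherwise these variables are all independent, with law $\pi_A$ on $L$ and law $\nu$ on $C'$.

Gates have two properties.

**(G1)** *In every common $F$-order, exactly one node of $L$ precedes $U$.*

If none precedes $U$, then none precedes $C_k$. In the first context, the conditional laws of the $C_i$ are then those given $C_{<i}$ alone. By strictness, one of these is outside $F$.

If at least two precede $U$, let $g$ be their joint density under the star, relative to the product of copies of $\pi_A$. In the second context, the conditional $\nu$-density of $U$ is proportional to $g\mathbf 1_H+\mathbf 1_{H^c}$. Ports of a star are dependent, so $g\neq1$ with positive probability. This contradicts (S).

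**(G2)** *Suppose that the gate's nodes are in the prescribed order, one node of $L$ precedes all of them, and the rest of $L$ follows all of them. Then the order is an $F$-order of the gate's contexts.*

To see this, root the stars at the early node. It has law $\pi_A\in F$ whatever the value of $U$, and so it is independent of $U$.

*Assembly.* Add a new node $w_\sigma$ for each $\sigma\in\Sigma$. For $1\le p<|B|$ and $x\in B$, put

$$L_{p,x}=\{x\}\cup\{w_\sigma: x\text{ is not among the first }p\text{ nodes of }\sigma\}.$$

Layer $p$ consists of two successive rounds. Each round contains one gate on $L_{p,x}$ for every $x\in B$. Using precedence contexts, arrange all gates one after another: an opening gate on $\{w_\sigma:\sigma\in\Sigma\}$, then layers $1,\dots,|B|-1$, then a closing gate on $\{w_\sigma:\sigma\in\Sigma\}$. Property 2 holds by construction.

Take a common $F$-order. By (G1) for the opening and closing gates, one node $w_\sigma$ precedes all layers, and the other nodes $w_{\sigma'}$ follow all layers. Write $\sigma=(x_1,x_2,\dots)$. By (G1), $x_p$ precedes the node $U$ of its gate in the first round of layer $p$. Also by (G1), $x_{p+1}$ follows the node $U$ of its gate in the second round of that layer. Hence $x_p$ precedes $x_{p+1}$, and the restriction to $B$ is $\sigma$.

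Conversely, for $\sigma\in\Sigma$, use the order

$$w_\sigma,\ \text{opening gate},\ x_1,\ \text{layer }1,\ x_2,\ \dots,\ x_{|B|},\ \text{closing gate},\ \text{the other }w_{\sigma'}.$$

Every gate satisfies the hypothesis of (G2), so this is a common $F$-order. ∎

**Step 4: proof of (b).** Apply Lemma 11 to $\Sigma=\{\sigma_D:D\in\mathcal D\}$. Let $P$ be the mixture of the resulting contexts, the contexts of Step 1 with the new nodes idle, and the two i.i.d. contexts with laws $\nu$ and $\nu'$.

By (M3), $Z$ is the only source of every member of $\mathcal E(P)$, and $(Z,\sigma)$ is valid exactly when $\sigma$ is a common $F$-order. Since $\pi_A\in F$, any order that restricts to some $\sigma_D$ is an $F$-order of the contexts of Step 1. The valid orders $(Z,\sigma)$ therefore restrict on $B$ to exactly the orders $\sigma_D$.

The contexts of Lemma 11 and the i.i.d. contexts create no edges within $B$. By (M2) and (4), equation (2) holds. ∎

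### B.4 Proof of Proposition 7

Suppose that conjugate experiments exist and that none is strict. Call a map $\gamma(x)=b+MT(x)$, with $M$ a nonzero $q\times q$ matrix, *flat* if

$$\Theta^\circ+\gamma(x)\subseteq\Theta^\circ\ \text{ for all }x,\qquad\psi(\theta+\gamma(\cdot))\in\mathcal T\ \text{ for all }\theta\in\Theta^\circ .$$

**Step 1: there are flat maps with matrices $M$ and $M^\top$.** Take a conjugate experiment. After truncating it as in Appendix B.1, we may assume that $C_k$ is not conditionally independent of $A$ given $C_{<k}$. By Bayes' formula,

$$\log Q(c\mid a)=u(c)\cdot T(a)+u_0(c).$$

If the prior is replaced by any $F_\theta$, the posterior is almost surely $F_{\theta+u(c)}$, because $\Theta$ is the whole natural parameter space. The new experiment is again conjugate, and hence is not strict.

Restrict $\theta$ for now to a countable dense subset of $\Theta^\circ$. Fix a value of $c_{<k}$ that is typical for all these priors and at which $C_k$ depends on $A$. Writing $x=c_k$, we have

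$$u(x)\cdot T(a)+u_0(x)=\log h(x)+\eta(a)\cdot T(x)+\eta_0(a),$$

with $\eta$ non-constant. Evaluate this at $q+1$ typical points $a$ for which the vectors $(1,T(a))$ are linearly independent. It follows that $u_0-\log h\in\mathcal T$ and that $u$ agrees almost everywhere with a map $\gamma=b+MT$. Also $M\neq0$, since $\eta$ is non-constant.

Under the prior $F_\theta$, the density of $C_k$ given $c_{<k}$ is proportional to $\exp\{u_0(x)+\psi(\theta+\gamma(x))\}$. It belongs to $F$, so $\psi(\theta+\gamma(\cdot))$ is almost everywhere finite and equal to a member of $\mathcal T$.

By continuity, $\Theta^\circ+\gamma(x)\subseteq\overline\Theta$ for all $x$. The left side is open and $\Theta$ is convex, so it lies in $\Theta^\circ$. Since $\psi$ is continuous there and $\mathcal T$ is closed under pointwise limits, $\gamma$ is flat.

Now fix $\theta\in\Theta^\circ$, give $A'$ a law in $F$, and draw $C'$ from $F_{\theta+\gamma(A')}$. By flatness, the log-likelihood lies in $\mathcal T$ as a function of $A'$. The coefficient of $T(A')$ has the form $b'+M^\top T(C')$. This is a conjugate experiment, and the argument above shows that $b'+M^\top T$ is flat.

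**Step 2: $\psi$ is an exponential polynomial along the range of $M$.** Let $K$ be the range of $M$, and let $\rho=\dim K$. For $\theta\in\Theta^\circ$, put $\Psi_\theta(v)=\psi(\theta+v)$ for $v\in K$ near $0$. Let $W$ be the span of these germs.

By flatness, the function
$$\psi\big(\theta+\gamma(x_1)+\dots+\gamma(x_\rho)\big)$$
belongs to $\mathcal T$ in each variable separately. It therefore lies in the finite-dimensional space $\mathcal T^{\otimes\rho}$.

The derivatives $T'(x)$ span $\mathbb R^q$, so we can choose points at which the vectors $MT'(x_i)$ form a basis of $K$. Near these points, $\sum_i\gamma(x_i)$ is a local diffeomorphism onto a neighbourhood of some $v_0$ in $v_0+K$. Hence the germs $\Psi_\theta$ with $\theta\in\Theta^\circ+v_0$ span a finite-dimensional space.

Membership in a finite-dimensional space of germs is described by linear equations, each involving finitely many Taylor coefficients. These coefficients are analytic in $\theta$. Thus $W$ is finite-dimensional, and it is spanned by the $\Psi_\theta$ with $\theta$ in any nonempty open subset of $\Theta^\circ$.

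Every $\theta$-derivative of $\Psi_\theta$ lies in $W$. In particular, $W$ is closed under differentiation, and by (F2) it consists of exponential polynomials. These are entire. By (F1), $\Theta^\circ+K=\Theta^\circ$ and $\Psi_\theta(v)=\psi(\theta+v)$ on all of $K$.

Since $\Psi_{\theta+b}(MT(x))=\psi(\theta+\gamma(x))$, flatness gives $\Phi\circ MT\in\mathcal T$ for every $\Phi\in W$. Define $K'$ and $W'$ in the same way from $M^\top$. Then

$$W\circ MT\subseteq\mathcal T,\qquad W'\circ M^\top T\subseteq\mathcal T. \tag{5}$$

**Step 3: all frequencies are real.** Let $\kappa(\lambda)=\Psi_\theta(\lambda v)$, with $v\in K$. Since $e^\kappa$ is a Laplace transform, $\operatorname{Re}\kappa(s+iy)\le\kappa(s)$ for real $s,y$.

For any $s_0>0$, there is therefore a constant $c$ such that $\omega=c-\operatorname{Re}\kappa$ is positive and harmonic on the strip $|s|<s_0$. Harnack's gradient inequality gives
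$$|\kappa'(iy)|=|\nabla\omega(iy)|\le2\,\omega(iy)/s_0 .$$
Integrating along the imaginary axis yields $|\kappa'(iy)|=O(e^{2|y|/s_0})$.

As $s_0$ is arbitrary, the exponential polynomial $y\mapsto\kappa'(iy)$ grows subexponentially in both directions. The frequencies of $\kappa$ are therefore real. Taking generic $v$ shows that all frequencies in $W$ are real. The same holds for $W'$.

**Step 4: $W$ and $W'$ consist of polynomials.** Suppose that $W'$ has a nonzero frequency $\zeta\in K'$. Put $z=M\zeta$, which is a nonzero element of $K$. By (F2) and (5),
$$e^{z\cdot T}=\alpha+\beta\cdot T$$
for some $\alpha\in\mathbb R$ and $\beta\in\mathbb R^q$.

Let $\kappa(\lambda)=\psi(\theta+\lambda z)$. Taking expectations under $F_{\theta+\lambda z}$ gives

$$\exp\{\kappa(\lambda+1)-\kappa(\lambda)\}=\alpha+\beta\cdot\nabla\psi(\theta+\lambda z).$$

The right side is an exponential polynomial in $\lambda$, by Step 2. The left side has no complex zeros. By (F4), $\kappa(\lambda+1)-\kappa(\lambda)$ is affine. So $\kappa''$ is periodic, and because its frequencies are real, it is constant.

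Thus $z\cdot T$ is Gaussian under $F_\theta$ for every $\theta\in\Theta^\circ$. However, replacing $\theta$ by $\theta-\varepsilon\beta$ multiplies the density of $z\cdot T$ at $s$ by a constant times $\exp(-\varepsilon e^s)$. For small $\varepsilon>0$, the new parameter lies in $\Theta^\circ$ and the new density is not Gaussian. This is a contradiction.

So $W'$ consists of polynomials. By symmetry, so does $W$.

**Step 5: a Gaussian subfamily.** By (F3), the projections of $T$ onto $K$ and onto $K'$ are Gaussian vectors under every $F_\theta$ with $\theta\in\Theta^\circ$. They are non-degenerate because $1,T_1,\dots,T_q$ are linearly independent. They are also carried by continuously differentiable curves, so $\rho=1$.

Write $M=vw^\top$ and $t=w\cdot T$. The function $\Psi_\theta$ has degree exactly two, so (5) gives $t^2\in\mathcal T$.

The statistic $t$ is Gaussian under every member of $F$. We have shown this for $\theta\in\Theta^\circ$. For a boundary point $\theta\in\Theta$, dominated convergence shows that $F_\theta$ is the limit of the members along a segment from the interior, and limits of Gaussian laws are Gaussian.

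Fix one member of $F$ and tilt it by linear combinations of $t$ and $t^2$. For every $m\in\mathbb R$ and $\tau>0$, this gives a member $F[m,\tau]$ of $F$ under which $t\sim N(m,\tau)$.

**Step 6: a strict experiment.** Write $a=t(A)$ and $c_i=t(C_i)$, and let

$$A\sim F[0,1],\qquad C_1\mid A\sim F[0,\,1+a^2],\qquad C_2\mid A,C_1\sim F\Big[\frac{ac_1}{1+a^2},\,\frac1{1+a^2}\Big].$$

Up to a factor that does not involve $A$, the likelihood is

$$\exp\{-\tfrac12c_2^2-\tfrac12(c_1-ac_2)^2\}.$$

Its logarithm lies in $\mathcal T$ as a function of $A$, so this is a conjugate experiment. But $c_1$ has mean $0$, variance $2$ and fourth moment $18\neq3\cdot2^2$. It is not Gaussian, so the law of $C_1$ is outside $F$. The experiment is strict, contrary to our assumption. ∎

### B.5 Proofs of Consequences 8 and 9

**Proof of Consequence 8.** Every experiment yields a reversible pair, so exactly one of the three criteria holds. The conclusions follow from Theorems 3 and 6 and Propositions 4 and 7. It remains to check the examples.

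For $f(x;\theta)\propto e^{\theta x-|x|}$, the theorem of Arnold and Strauss (1991) says that a reversible pair would have density proportional to
$$\exp(\alpha xy+\beta x+\beta'y-|x|-|y|),\qquad\alpha\ne0 .$$
No such function is integrable on $\mathbb R^2$.

If $\mathcal T$ contains a non-constant function $t\ge0$, then $f(x;\theta)f(y;\theta)e^{-t(x)t(y)}$, once normalized, is the density of a reversible pair. This covers the Poisson, exponential, Pareto and Beta families. For the Gaussian family with known variance, take a correlated bivariate normal law whose two conditional variances equal that variance. These five families have no conjugate experiment, by Proposition 4 and Theorem 5. The experiments for Type III were given in Section 3.2.

For the generalized Pareto family, consider the density
$$2\{1+(1+a)(c_1+c_2)\}^{-3}\qquad\text{on }(0,\infty)^3 .$$
Its successive marginals are $(1+a)^{-1}\{1+(1+a)c_1\}^{-2}$ and $(1+a)^{-2}$. The prior, both sampling laws and the posterior are therefore generalized Pareto. The density of $C_1$ is unbounded near $0$, so the experiment is strict. Condition (S) holds by continuity, and Theorem 6(b) applies. ∎

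**Proof of Consequence 9.** The four families in $\mathscr S_1$ have different supports, and all conditional laws of a given variable have the same null sets. In the argument of Appendix B.1, the prior and posterior of $X_v$ would therefore belong to the same one-parameter family. The proof of Proposition 4 excludes this, whichever families the descendants of $v$ use. Hence the sources determine the graph.

For universality, use the Poisson construction for $\mathscr S_1$ and the Gaussian construction for $\mathscr S_1\cup\mathscr S_2$. In each case, every other family in the collection either has the wrong support for all the variables or is contained in the family used. The equivalence class is therefore unchanged. ∎
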